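# Differencing along an ordering of a multivariate random design: a dimension threshold and an efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partially linear model with a $q$-dimensional random design is considered. We study estimators of the linear component that arrange the observations in a list, possibly omitting some, apply one difference sequence of order $o(n)$ along the list, and fit by ordinary least squares. Such estimators were known to be $\sqrt n$-consistent for $q\le 3$. We assume a continuous positive design density on the unit cube, noise that is independent of the design and has four moments, and Lipschitz smoothness $\alpha>1$ of both the functional component and the conditional mean of the covariates. We show that a uniformly $\sqrt n$-consistent estimator of this kind exists if and only if $\alpha>q/4$. If in addition $\alpha\le2$, the largest asymptotic efficiency in the class is exactly $\min\{1,(4\alpha-q)/(q(\alpha-1))\}$. For $\alpha=2$ this is $1$ when $q\le4$, and $3/5$, $1/3$, $1/7$ when $q=5,6,7$. For $q\ge5$ the efficiency stays below $4/q$ at every smoothness. The optimal lists are built by noise shaping and omit a vanishing fraction of the sample.

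*Key words and phrases:* Asymptotic efficiency, difference sequence, noise shaping, partially linear model, random design, soft local time.

## 1. Introduction

Differencing removes an unknown smooth function from a regression without estimating it. In one dimension the data are sorted, and a fixed set of weights is moved along the sorted list. In several dimensions there is no canonical way to sort. This paper asks how well the method can work if the order is chosen as well as possible.

The model is

$$Y_i=a+X_i'\beta+f(U_i)+\varepsilon_i,\qquad X_i=h(U_i)+V_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $X_i\in\mathbb R^p$ and $U_i\in[0,1]^q$. The unknown functions $f$ and $h$ have Lipschitz smoothness $\alpha>1$.

For $q=1$, Yatchew (1997) and Wang, Brown and Cai (2011) showed that long difference sequences, such as those of Hall, Kay and Titterington (1990), give efficient estimators of $\beta$. Yatchew (1997, 2003) also ordered multivariate designs along a short path. Consecutive points are then about $n^{-1/q}$ apart, and the bias is $O(n^{-2/q})$. This is negligible for $q\le3$. Brown, Levine and Wang (2016) argued heuristically that no ordering keeps multivariate neighbours together, and replaced the ordering by a separate neighbourhood for each point. Their discussion prompted our question.

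Much more is known when the weights may be recomputed at each location. Series estimators are $\sqrt n$-consistent for $\alpha>q/4$ (Donald and Newey, 1994), and the same threshold appears in the minimax theory of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). In variance estimation, Spokoiny (2002), Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) exploit smoothness above one through local contrasts fitted to the realized design. A single difference sequence has no such freedom. We know of no earlier ordering that works beyond dimension four, and of no efficiency bound that covers all orderings.

We show that ordering alone reaches the threshold $\alpha>q/4$ in every dimension. It necessarily loses efficiency when $q\ge5$, and we determine the loss exactly for $\alpha\le2$. Our lists are not chosen to be short paths. They take long steps, arranged so that the listed points oscillate essentially only at frequencies which the difference sequence suppresses.

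The construction adapts noise shaping from Sigma-Delta quantization (Gerzon and Craven, 1989; Daubechies and DeVore, 2003; Güntürk, 2003), with the sample playing the role of the quantizer. The soft local times of Popov and Teixeira (2015) ensure that no observation is used twice. The converse uses a finite-sample version of the principle that a finitely valued process with a spectral gap is predictable (see Borichev, Sodin and Weiss, 2018).

Section 2 defines the estimators and states the main results. Section 3 gives the bias bounds behind them, and Section 4 discusses tests and the remaining questions. The proofs are in the Appendix.

## 2. Ordered difference estimators

In (1.1), $(U_i)$, $(V_i)$ and $(\varepsilon_i)$ are three independent i.i.d. sequences. The density $g$ of $U_i$ is continuous and positive on $[0,1]^q$. Both $V_i$ and $\varepsilon_i$ have mean zero and finite fourth moments, $\operatorname{Cov}V_i=\Sigma$ is nonsingular, and $\operatorname{Var}\varepsilon_i=\sigma^2>0$.

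Put $k=\lceil\alpha\rceil-1$. The Lipschitz ball $\Lambda^\alpha(M)$, $M>0$, consists of the functions whose derivatives of orders $0,\dots,k$ are bounded by $M$ and whose derivatives of order $k$ are Hölder continuous with exponent $\alpha-k$ and constant $M$. We assume that $f$ and the coordinates of $h$ belong to $\Lambda^\alpha(M)$. We do not estimate $a$, so $f$ need not be centred.

A *scheme* consists of a list of distinct indices $i_1,\dots,i_T$ and a real sequence $d_0,\dots,d_\gamma$ with $\gamma<T$, $\sum d_j=0$ and $\sum d_j^2=1$. Let $N=T-\gamma$, and define the $N\times T$ matrix $D$ and the matrix $A$ by

$$(Dx)_t=\sum_{j=0}^{\gamma}d_jx_{t+j},\qquad A=D'D/N.$$

Write $u_t=U_{i_t}$. In matrix expressions, $u,X,Y,V,\varepsilon$ and $f=(f(u_t))$ have their rows in list order. Least squares on the differences gives

$$\hat\beta=(X'AX)^{-1}X'AY. \tag{2.1}$$

The estimation error is counted as infinite if $X'AX$ is singular.

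A *procedure* chooses the list and the sequence as measurable functions of $U_1,\dots,U_n$, subject to $\gamma\le\gamma_n$ for some deterministic $\gamma_n=o(n)$. It is *$\sqrt n$-consistent* if $\sqrt n(\hat\beta-\beta)=O_p(1)$ along every sequence $(f_n,h_n)$ in the model. It has *efficiency* $e>0$ if, along every such sequence,

$$\sqrt n(\hat\beta-\beta)\xrightarrow{L}N\big(0,\;e^{-1}\sigma^2\Sigma^{-1}\big).$$

Thus $e=1$ is the semiparametric bound for normal errors. For $\alpha>\max(1,q/4)$ put

$$e^*(q,\alpha)=\min\Big\{1,\ \frac{4\alpha-q}{q(\alpha-1)}\Big\}.$$

**Theorem 2.1.** *Let $1<\alpha\le2$ and $\alpha>q/4$. The largest efficiency of a procedure is $e^*(q,\alpha)$. It is attained with a nonrandom sequence of order $2\lceil\log^2n\rceil$ and a list with $T/n\to1$.*

**Theorem 2.2.** *Let $\alpha>1$.*

1. *If $\alpha>q/4$, some procedure has positive efficiency. It uses a nonrandom sequence of order $2\lceil\log^2n\rceil$ and has $T/n\to1$. No procedure has efficiency greater than $e^*(q,\alpha)$.*
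2. *If $\alpha\le q/4$, no procedure is $\sqrt n$-consistent.*
3. *If $q\ge5$, no procedure with $\gamma_n=o(\log n)$ is $\sqrt n$-consistent.*

In particular, full efficiency is possible exactly when $q\le4$, since $e^*(q,\alpha)<4/q$ for $q\ge5$. Part 3 explains why the range $q\ge5$ cannot be reached with sequences of fixed order.

**Remark 2.3.** The procedures in the proof fix $d$ and $T$, and choose the list that minimizes the quantity $B$ in (3.1) below. This minimization does not involve $g$ or $M$. The density enters only through the speed of a final diagonal argument. Without that step one obtains, in Theorem 2.1, efficiencies arbitrarily close to $e^*$ with no knowledge of $g$.

## 3. The bias of the best ordering

Let $c_l=\sum_jd_jd_{j+l}$, and associate with each scheme the quantities

$$\kappa=1+2\sum_{l=1}^\gamma c_l^2,\qquad e_n=\frac{N}{n\kappa}\le1,\qquad B=\sup_{f\in\Lambda^\alpha(M)}f'Af. \tag{3.1}$$

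Here $e_n$ is the efficiency suggested by the variance alone, and $B$ is the largest mean squared difference of a function in the model. The trade-off between them is governed by

$$s(e)=\frac{\alpha}{q\{1+(\alpha-1)e\}} .$$

**Theorem 3.4.** *Let $\alpha>1$, $0<e\le1$, $\gamma_n=o(n)$ and $s>s(e)$. There are a constant $c>0$ and random functions $F_n\in\Lambda^\alpha(M)$, independent of the design, with the following property. With probability tending to one, every scheme with $\gamma\le\gamma_n$ and $e_n\ge e$ satisfies*

$$\mathbb P\big(F_n'AF_n\ge cn^{-2s}\mid U_1,\dots,U_n\big)\ge 1/12,$$

*and hence $B\ge cn^{-2s}$. If $\gamma_n=o(\log n)$, the same holds for every $s>1/q$.*

**Theorem 3.5.** *Consider either of the following cases.*

- *(a) $1<\alpha\le2$, $0<e<1$ and $0<s<s(e)$.*
- *(b) $\alpha>1$, $0<s<\alpha/q$, and $e$ is a suitable positive constant depending on $q,\alpha,s$.*

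*There are nonrandom difference sequences of order $2\lceil\log^2n\rceil$, not depending on $g$, with $\kappa\to1/e$ and the following property. For each $\eta\in(0,1)$, with probability tending to one there is a list of length $\lfloor(1-\eta)n\rfloor$ for which*

$$\sup_{f\in\Lambda^\alpha(M)}\max_t|(Df)_t|\le n^{-s}.$$

For $1<\alpha\le2$ and $0<e<1$, the smallest $B$ compatible with $e_n\ge e$ is therefore $n^{-2s(e)+o_p(1)}$, provided that $2\lceil\log^2n\rceil\le\gamma_n=o(n)$. As $e$ decreases from one to zero, the exponent $2s(e)$ increases from the short-path value $2/q$ to $2\alpha/q$. The formula for $e^*$ comes from solving $s(e)=1/4$.

The following heuristic explains the exponent for $\alpha\le 2$. A sequence with $\kappa\le1/e$ passes at least a fraction of about $e$ of all frequencies. To obtain differences of size $\epsilon$, the coordinates of $u_t$ must have amplitude $\epsilon$ at these frequencies. At the remaining frequencies they may have amplitude $w=\epsilon^{1/\alpha}$, the scale on which $f$ is linear up to an error $\epsilon$. Each new point can then be chosen in a region of volume $(\epsilon^ew^{1-e})^q$. This region must contain an observation, and setting its volume equal to $1/n$ gives $\epsilon=n^{-s(e)}$.

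## 4. Tests and further remarks

The procedures constructed for Theorems 2.1 and 2.2 also give tests of $C\beta=0$, where $C$ has full row rank. Put $\hat\sigma^2=(Y-X\hat\beta)'A(Y-X\hat\beta)$. In the seminorm defined by $A$, both $f$ and $X(\hat\beta-\beta)$ tend to zero in probability, while $\varepsilon'A\varepsilon\to\sigma^2$. Hence $\hat\sigma^2$ is consistent. Since $X'AX\to\Sigma$ in probability, the statistic

$$ne_n\,(C\hat\beta)'\{C(X'AX)^{-1}C'\}^{-1}C\hat\beta\,/\,\hat\sigma^2$$

is asymptotically $\chi^2$ with $\operatorname{rank}C$ degrees of freedom under the hypothesis.

Our efficiency bound concerns the estimators (2.1). It is not an information bound for the model. The results are asymptotic, and we make no claim about moderate samples or about the cost of minimizing $B$. Two questions remain open: the exact efficiency when $\alpha>2$ and $q\ge5$, and whether the omitted $o(n)$ observations can be included in the list.

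## 5. Appendix

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$. For a point $x$, $|x|$ is the maximum norm, and for a multi-index $\nu$, $|\nu|$ is the total degree. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Auxiliary symbols are local to each proof.

### Proof of Theorems 2.1 and 2.2

We use Theorems 3.4 and 3.5, which are proved below. Since $D$ annihilates constants,

$$\hat\beta-\beta=(X'AX)^{-1}X'A(f+\varepsilon).$$

The matrix $DD'$ has entries $c_{i-j}$, so

$$\operatorname{tr}A=1,\qquad \max\{1,(1-\gamma/N)\kappa\}\le N\operatorname{tr}A^2\le\kappa. \tag{5.1}$$

Given the design, the listed pairs $(V_i,\varepsilon_i)$ are i.i.d. The entries of $V'AV-\Sigma$ and $V'A\varepsilon$ then have mean zero and variance $O(\operatorname{tr}A^2)$. For a vector $x$ determined by the design, the entries of $x'AV$ and $x'A\varepsilon$ have mean zero and variance $O(\|A\|_{op}\,x'Ax)$.

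*Attainability.* Suppose that $d$ and $T$ are nonrandom, $\gamma=2\lceil\log^2n\rceil$, $e_n\to e>0$ and $B=o_p(n^{-1/2})$. We have $\|A\|_{op}\le(\gamma+1)/N$. By the Cauchy–Schwarz inequality, the entries of $h'Ah$ and $h'Af$ are at most $B$ in absolute value. The variance bounds above give

$$X'AX=\Sigma+o_p(1),\qquad \sqrt n\,X'A(f+\varepsilon)=\sqrt n\,V'A\varepsilon+o_p(1).$$

Fix a nonzero $b\in\mathbb R^p$ and put $x=\sqrt nAVb$. By (5.1), the mean of $\sum x_t^2$ tends to $b'\Sigma b/e$. Both $\operatorname{Var}\sum x_t^2$ and $\mathbb E\sum x_t^4$ are at most

$$Cn^2\operatorname{tr}A^4\le Cn^2\|A\|_{op}^2\operatorname{tr}A^2\to0.$$

Lyapunov's theorem, applied to $\sum x_t\varepsilon_t$ given $V$, shows that the procedure has efficiency $e$.

In the setting of Theorem 2.1, $s(e)>1/4$ for every $e<e^*$. For $j\ge2$, apply Theorem 3.5(a) with $e=(1-1/j)e^*$, $\eta=1/j$ and $1/4<s<s(e)$. The list that minimizes $B$ has $B=o_p(n^{-1/2})$, and $e_n\to(1-1/j)^2e^*$. If $j=j_n\to\infty$ slowly enough, then $B=o_p(n^{-1/2})$ still holds, while $e_n\to e^*$ and $T/n\to1$. For the existence claim in Theorem 2.2, argue in the same way from Theorem 3.5(b), with a fixed $s\in(1/4,\alpha/q)$.

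*The variance constraint.* Consider a $\sqrt n$-consistent procedure, and take $f=h=0$. Put

$$J_n=n\operatorname{tr}A^2,\qquad S=\sqrt n\,(V'A\varepsilon)_1/(\sigma\Sigma_{11}^{1/2}).$$

The matrix $V'AV$ is nonnegative definite with mean $\Sigma$, so it is $O_p(1)$. Hence $S=O_p(1)$. Given the design, $S$ has second moment $J_n$ and fourth moment at most $CJ_n^2$. The Paley–Zygmund inequality gives $J_n=O_p(1)$. By (5.1), $n/N=O_p(1)$, and therefore $J_ne_n\to1$ in probability. Thus, for some $e'>0$,

$$\limsup_n\mathbb P(e_n\ge e')>0. \tag{5.2}$$

If the procedure has efficiency $e$, then (5.2) holds for every $e'<e$. To see this, note that $V'AV\to\Sigma$ in probability, so $S\xrightarrow{L}N(0,1/e)$. For each constant $C_1$, the variables $S^2\mathbf 1(J_n\le C_1)$ are uniformly integrable. Hence

$$\limsup_n\mathbb E\,J_n\mathbf 1(J_n\le C_1)\le1/e.$$

If (5.2) failed, then $\mathbb P(J_n\ge1/e'')\to1$ for $e'<e''<e$. Since $J_n=O_p(1)$, this contradicts the last display for large $C_1$. As $e_n\le1$, we also conclude that $e\le1$.

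*The bias constraint.* Suppose that a procedure violates one of the impossibility claims. If its efficiency $e$ exceeds $e^*$, choose $e'\in(e^*,e)$, so that $s(e')<1/4$. If $\alpha\le q/4$, then $s(e')<1/4$ for every $e'>0$. If $q\ge5$ and $\gamma_n=o(\log n)$, use $1/q<1/4$.

In each case Theorem 3.4 applies with some $s<1/4$ and some $e'$ satisfying (5.2). By Fubini's theorem there are nonrandom $f_n\in\Lambda^\alpha(M)$ such that the events

$$\Omega_n=\{e_n\ge e',\ \ b_n:=f_n'Af_n\ge cn^{-2s}\}$$

have $\limsup\mathbb P(\Omega_n)>0$.

Take $f=f_n$ and $h=(f_n,0,\dots,0)'$. On $\Omega_n$ we have $\|A\|_{op}^2\le\operatorname{tr}A^2\le1/(ne')$ and $\sqrt n\,b_n\to\infty$. The variance bounds show that the first coordinate of $X'A(f+\varepsilon)$ is $b_n\{1+o_p(1)\}$ on $\Omega_n$. Also $\|X'AX\|_{op}\le2b_n+O_p(1)$. Consequently, on $\Omega_n$,

$$\sqrt n\,\|\hat\beta-\beta\|\ge\frac{\sqrt n\,b_n\{1+o_p(1)\}}{2b_n+O_p(1)}\to\infty$$

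in probability. This contradicts $\sqrt n$-consistency. $\square$

### Proof of Theorem 3.4

We first record a rank bound, valid for any number $N$ of rows. We have $\operatorname{tr}DD'=N$ and $\operatorname{tr}(DD')^2\le\kappa N$. If exactly $R$ eigenvalues of $DD'$ are at least $\tau\in(0,1)$, their sum lies between $(1-\tau)N$ and $(R\kappa N)^{1/2}$. So there is an orthogonal projection $P$ with

$$\|Px\|^2\le\|Dx\|^2/\tau\ \text{ for all }x,\qquad \operatorname{rank}P\ge(1-\tau)^2N/\kappa. \tag{5.3}$$

Now put $\epsilon=n^{-s}$, $\tau=1/\log n$ and $w=(\epsilon/\tau)^{1/\alpha}$. Choose a smooth function $\phi$ supported in $(-1,1)^q$ with $\sum_{z\in\mathbb Z^q}\phi(x-z)^2=1$. Let

$$\Psi(x)=\big(\phi(x/w-z)\big)_{z\in\mathbb Z^q}.$$

Each $\Psi(x)$ is a unit vector, and $\|\Psi(x)-\Psi(x')\|\le C|x-x'|/w$. The vectors $\Psi(x)$ and $\Psi(x')$ are orthogonal when $|x-x'|\ge2w$.

We claim that, with probability tending to one, every scheme with $\gamma\le\gamma_n$ and $e_n\ge e$ satisfies

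$$\|Du\|^2>n\epsilon^2\quad\text{or}\quad\|D\Psi(u)\|^2>n\tau^2. \tag{5.4}$$

The theorem follows from this claim. With independent random signs $\zeta_l,\zeta'_z$, put

$$F_n(x)=c_0\Big\{\sum_{l=1}^q\zeta_lx_l+w^\alpha\sum_z\zeta'_z\,\phi(x/w-z)\Big\}.$$

For a small constant $c_0$, this function belongs to $\Lambda^\alpha(M)$. Under (5.4), the mean of $\|DF_n\|^2$ over the signs is at least $c_0^2n\epsilon^2$. Its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives the assertion with $c=c_0^2/2$.

To prove the claim, fix $T,\gamma,d$ with $\gamma\le\gamma_n$ and $N/(n\kappa)\ge e$. Then $T\ge en$ and $\kappa\le1/e$. We bound the volume of

$$\mathcal S=\big\{u\in[0,1]^{T\times q}:\ \|Du\|^2\le4n\epsilon^2,\ \|D\Psi(u)\|^2\le4n\tau^2\big\}.$$

All bounds below are uniform in $T,\gamma,d$. Let $\bar u_t$ be $u_t$ rounded down to the grid $\tau w\mathbb Z^q$.

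*Step 1: there are at most $n^{o(n)}$ patterns $\bar u$ with $u\in\mathcal S$.* Let $\ell=2\gamma$, and let $D_0$ be the $\gamma\times\ell$ difference matrix of $d$. By (5.3) at level $1/2$, there is a projection $P_0$ of rank at least $e\ell/8$ with $\|P_0x\|^2\le2\|D_0x\|^2$. Write

$$P_0+\tau^2(I-P_0)=L'L,$$

where $L$ is lower triangular with positive diagonal. The singular values of $L$ lie in $[\tau,1]$, and hence so do its eigenvalues $L_{jj}$. Write $L_{jj}=\tau^{1-x_j}$ with $0\le x_j\le1$. Comparing determinants gives $\sum x_j=\operatorname{rank}P_0$. Thus at least $e\ell/16$ indices have $x_j\ge e/16$.

For $u\in\mathcal S$ and a window $W$ of $\ell$ consecutive positions,

$$\|L\Psi(\bar u)_W\|^2\le2\|L\Psi(u)_W\|^2+C\ell\tau^2\le4\|D_0\Psi(u)_W\|^2+C\ell\tau^2.$$

The sum over all windows is at most $C\ell n\tau^2$. So some row $j$ of $L$ with $x_j\ge e/16$ contributes at most $Cn\tau^2$. Dividing by $L_{jj}^2$ gives

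$$\sum_{t=0}^{T-\ell}\Big\|\Psi(\bar u_{t+j})+\sum_{i<j}\frac{L_{ji}}{L_{jj}}\Psi(\bar u_{t+i})\Big\|^2\le Cn\tau^{e/8}.$$

It follows that, apart from at most $\ell+Cn\tau^{e/8}=o(n)$ exceptional positions, $\Psi(\bar u_t)$ lies within $1/2$ of a vector determined by $j$ and $\bar u_1,\dots,\bar u_{t-1}$. Two unit vectors within $1/2$ of the same vector are not orthogonal. At a nonexceptional position, the possible values of $\bar u_t$ therefore lie within $2w$ of one another, and there are at most $(C/\tau)^q$ of them.

Choose $j$, then the exceptional positions, and then the values $\bar u_t$ in order. The number of patterns is at most

$$\ell\,2^n\,(C/\tau)^{qn}\,\{C/(\tau w)\}^{o(n)}=n^{o(n)}.$$

*Step 2: the volume for one pattern.* Take $P$ from (5.3) at level $\tau$. Its rank $R$ is at least $(1-\tau)^2eT$. Each of the $q$ columns $x$ of a matrix $u\in\mathcal S$ satisfies

$$\|Px\|\le2\epsilon\sqrt{n/\tau},\qquad\|(I-P)(x-\bar x)\|\le w\sqrt n.$$

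A ball of radius $\rho\sqrt n$ in dimension $R$ has volume at most $\exp(\pi n)\rho^R$, by comparison with $\int\exp(-\pi\|x\|^2)\,dx=1$. Together with Step 1, this gives

$$\operatorname{vol}\mathcal S\le n^{o(n)}\epsilon^{\,q\{R+(T-R)/\alpha\}}\le n^{o(n)-Ts/s(e)}. \tag{5.5}$$

*Step 3: all lists and all sequences.* There are at most $n^T$ lists, and for each of them $u$ has density at most $(\max g)^T$. Since $s>s(e)$ and $T\ge en$, the probability that some list has $u\in\mathcal S$ is at most $n^{-cn}$.

For each pair $(T,\gamma)$, take a maximal $\epsilon/(qn)$-separated set, in Euclidean distance, among the sequences $d$ with $N/(n\kappa)\ge e$. It has at most $(3qn/\epsilon)^{\gamma+1}=n^{o(n)}$ elements. Replacing $d$ by the nearest element changes $D$ by at most $\epsilon/q$ in operator norm. A scheme violating (5.4) therefore has $u\in\mathcal S$ for that element. A union bound proves the claim.

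*Short sequences.* Suppose now that $\gamma_n=o(\log n)$ and $s>1/q$. Let

$$\mathcal M=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big|\sum_jd_j\exp(\mathrm ij\theta)\Big|\,d\theta\Big\}.$$

Mahler's inequality $|d_j|\le\binom\gamma j\mathcal M$ gives $\mathcal M\ge2^{-\gamma}=n^{-o(1)}$. The matrix $DD'$ is the covariance matrix of $N$ consecutive values of a moving average with coefficients $d$. Its determinant is a product of $N$ prediction error variances, each at least $\mathcal M^2$ by the Kolmogorov–Szegő formula.

Split each column of $u$ into its components in $\ker D$ and in $(\ker D)^\perp$. The first has norm at most $\sqrt n$, so

$$\operatorname{vol}\mathcal S\le C^n\big\{\epsilon^N\det(DD')^{-1/2}\big\}^q\le n^{o(n)-Tsq}.$$

Step 3 applies with this bound in place of (5.5). $\square$

### Proof of Theorem 3.5

**Filters.** For a finitely supported sequence $b$, put $\hat b(\theta)=\sum_jb_j\exp(\mathrm ij\theta)$ and $(b*x)_t=\sum_jb_jx_{t-j}$. Integrals over the circle, and the measure $|E|$ of a subset, are normalized to total mass one. Each coefficient of $b$ is bounded by $\sup|\hat b|$. Hence

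$$\|b\|_1\le n^{o(1)}\sup|\hat b|\quad\text{if $b$ has $n^{o(1)}$ nonzero terms.} \tag{5.6}$$

The same holds for sequences with several indices. Call a quantity *negligible* if it is $O(n^{-C})$ for every $C$.

Let $m=\lceil\log^2n\rceil$. Let $\lambda$ be the binomial probability vector on $\{-m,\dots,m\}$, for which $\hat\lambda(\theta)=\cos^{2m}(\theta/2)$. Then $\hat\lambda$ is uniformly negligible outside any fixed neighbourhood of zero, and $\int\hat\lambda\ge1/(2m+1)$.

A *band* is a fixed symmetric finite union $E$ of closed arcs, with $|E|>0$, together with a fixed $\delta>0$. We write $E_j$ for the closed $j\delta$-neighbourhood of $E$, and require $0\notin E_5$. Define filters $\psi_j$ by

$$\hat\psi_j=(\hat\lambda*\mathbf 1_{E_j})\Big/\int\hat\lambda.$$

They are real, even and supported on $\{-m,\dots,m\}$, and $0\le\hat\psi_j\le1$. Moreover, uniformly,

$$\hat\psi_j\text{ is negligible off }E_{j+1},\qquad1-\hat\psi_{j+1}\text{ is negligible on }E_j. \tag{5.7}$$

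Define $d$ by $\hat d\propto\hat\psi_0-\hat\psi_0(0)$ and $\sum d_j^2=1$. After a shift of indices, $d$ is a difference sequence of order $2m$. Its transform is bounded, and is negligible off $E_1$. By bounded convergence, $\kappa=\int|\hat d|^4\to1/|E|$.

**Feedback processes.** Let $\xi_t$, $t\in\mathbb Z$, be i.i.d. uniform on $[-1,1]^q$. A *feedback process with step $r>0$* is a sequence

$$v_t=r\xi_t+v_t^-$$

with two properties. First, $v_t^-$ is a function of $\xi_{t-1},\dots,\xi_{t-m}$ and of $t\bmod K$, where $K$ does not depend on $n$. Second, $|v_t|\le1$ for all values of the $\xi$'s. In particular $|v^-_t|\le1$ and $r\le1$.

The first two lemmas construct feedback processes that are small on a band. The third places a feedback process inside the sample.

**Lemma 5.1.** *For every band and every $\epsilon_0\in[n^{-1},1]$, there is a feedback process with*

$$r\ge n^{-o(1)}\epsilon_0^{|E_5|},\qquad \|\psi_2*v\|_\infty\le n^{o(1)}\epsilon_0.$$

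*Proof.* The function $W=\epsilon_0^2+1-\hat\psi_4$ is a positive even trigonometric polynomial of degree at most $m$. By the Fejér–Riesz theorem, $W=|\hat b|^2$ for a real sequence $b$ supported on $\{0,\dots,m\}$ with $b_0=\exp(\frac12\int\log W)$.

We have $\epsilon_0^2\le W\le2$ everywhere. By (5.7), $W\le2\epsilon_0^2$ on $E_3$ and $W\ge1/2$ off $E_5$. Hence $b_0\ge\epsilon_0^{|E_5|}/2$ and $1/2\le|\hat b(0)|\le\|b\|_1\le n^{o(1)}$. Take $v=b*\xi/\|b\|_1$, which has step $b_0/\|b\|_1$. By (5.7), $\sup|\hat\psi_2\hat b|\le2\epsilon_0$, and (5.6) completes the proof. $\square$

**Lemma 5.2.** *For every $\alpha>1$ and $\rho>0$, there are a band and a feedback process with step $r=n^{-\rho}$ such that*

$$\|\psi_2*v^\nu\|_\infty\le n^{-\alpha}\qquad(1\le|\nu|\le k).$$

*Here $v^\nu$ is the sequence of monomials $v_t^\nu$.*

*Proof.* We perturb a periodic sequence, using feedback to cancel the errors in all the monomials at once.

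Let $\Phi(x)=(x^\nu)_{1\le|\nu|\le k}\in\mathbb R^J$. Let $a_1,\dots,a_K$ be a product grid in $[-1/2,1/2]^q$ with $k+1$ points on each axis, and extend $a_t$ periodically. A polynomial of degree at most $k$ whose gradient vanishes on the grid is constant. So the matrix $[\nabla\Phi(a_1),\dots,\nabla\Phi(a_K)]$ has rank $J$. We can therefore choose periodic real $q\times J$ matrices $R_t$ such that $G_t=\nabla\Phi(a_t)R_t$ has average $I$ over a period. With $\omega=\exp(2\pi\mathrm i/K)$, there are fixed matrices $\Gamma_l$ such that

$$G_t=I+\sum_{l=1}^{K-1}\Gamma_l\,\omega^{lt}.$$

Put $\theta_0=\pi/(2K)$. The $2K$ points $\omega^l\exp(\pm\mathrm i\theta_0)$ are distinct. By interpolation there is a real polynomial $\Theta$ with $\Theta(0)=0$ that equals one at the two points with $l=0$ and zero at the others. The polynomials

$$S_j(x)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}x^i(1-x)^{2j-1-i}$$

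satisfy $S_j(x)+S_j(1-x)=1$, and $|S_j(x)|\le(8|x|)^j$ for complex $|x|\le1$.

Let $\chi$ be the coefficient sequence of $S_j(\Theta(z))$. It is supported on $\{1,\dots,Cj\}$, and $\|\chi\|_1\le C_0^j$ for a constant $C_0>1$ depending only on $\Theta$. Take $j=\lfloor\rho\log n/(4\log C_0)\rfloor$, so that $\|\chi\|_1\le r^{-1/4}$.

Let $E$ consist of the arcs of radius $\delta$ around $\pm\theta_0$. For $\theta\in E_3$ and $1\le l<K$, both $|1-\hat\chi(\theta)|$ and $|\hat\chi(\theta+2\pi l/K)|$ are at most $(C\delta)^j$. Fix $\delta$ so small that $E_5$ contains no multiple of $2\pi/K$ and

$$|1-\hat\chi(\theta)|\le n^{-\alpha-1},\qquad|\hat\chi(\theta+2\pi l/K)|\le n^{-\alpha-1}\qquad(\theta\in E_3,\ 1\le l<K). \tag{5.8}$$

For a bounded sequence $b$ in $\mathbb R^J$, define

$$\Delta(b)_t=r\xi_t-R_t(\chi*b)_t,\qquad \mathcal T(b)_t=\Phi(a_t+\Delta(b)_t)-\Phi(a_t)+G_t(\chi*b)_t.$$

Equivalently,

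$$\mathcal T(b)_t=r\nabla\Phi(a_t)\xi_t+\big[\Phi(a_t+\Delta(b)_t)-\Phi(a_t)-\nabla\Phi(a_t)\Delta(b)_t\big].$$

Choose $C_1$ so that the first term is at most $C_1r/2$. On the ball $\|b\|_\infty\le C_1r$ we have $\|\Delta(b)\|_\infty=O(r^{3/4})$, so the bracket is $O(r^{3/2})$. Thus $\mathcal T$ maps the ball into itself. Its Lipschitz constant there is $O(r^{3/4}\|\chi\|_1)=O(r^{1/2})$.

A fixed number of iterations from zero therefore gives a sequence $b$ with $\|\mathcal T(b)-b\|_\infty\le n^{-\alpha-1}$. Each $b_t$ depends only on $t\bmod K$ and on $\xi_t,\dots,\xi_{t-O(\log n)}$. Since $\chi$ is supported on positive indices, $v_t=a_t+\Delta(b)_t$ is a feedback process with step $r$. It satisfies

$$\Phi(v_t)=\Phi(a_t)+(\mathcal T(b)-b)_t+(b-\chi*b)_t-\sum_{l=1}^{K-1}\Gamma_l\,\omega^{lt}(\chi*b)_t.$$

Convolve this identity with $\psi_2$. The first term becomes negligible, since its frequencies are multiples of $2\pi/K$. The second becomes at most $n^{-\alpha-1+o(1)}$. The others are, up to bounded factors, convolutions of $b$ with filters whose transforms are

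$$\hat\psi_2(\theta)\{1-\hat\chi(\theta)\}\qquad\text{and}\qquad\hat\psi_2(\theta-2\pi l/K)\,\hat\chi(\theta).$$

These transforms are at most $n^{-\alpha-1}$ in modulus, by (5.7), (5.8) and $|\hat\chi|\le n^{\rho/4}$. Now apply (5.6). $\square$

**Lemma 5.3.** *Fix $\eta\in(0,1)$, and let $v$ be a feedback process with step $r$. Suppose that $1/w$ is an integer, $w\to0$, and $n(wr)^q\ge n^c$ for some $c>0$. The design and $v$ can be defined on one probability space, together with a sequence $y_t\in[0,1]^q$, $t\in\mathbb Z$, satisfying $|y_t-y_{t-1}|\le2w$, so that with probability tending to one*

$$u_t=(\lambda*y)_t+wv_t,\qquad 1\le t\le(1-\eta)n, \tag{5.9}$$

*are distinct design points.*

*Proof.* We construct $u$ first, and then couple it with the design.

*The sequence $y$.* Partition $[w,1-w]^q$ into cubes $Q$ of side $w$, and number them so that consecutive cubes share a face. Let $\ell=Km^2$, and call a block of $\ell$ consecutive times a *run*. Going through the cubes in order, assign to $Q$ the next

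$$n_Q=\Big\lfloor(1-\eta/2)\,\frac n\ell\int_Qg\Big\rfloor$$

runs. Since $\min_Qn_Q\to\infty$, the runs cover $\{1,\dots,T'\}$ with $T'=(1-\eta/2-o(1))n$.

Give each run an *anchor*, uniform in its cube and independent of everything else. Let $y_t$ be the anchor of the run containing $t$, and extend $y$ constantly before time $1$ and after time $T'$. Put $z_t=(\lambda*y)_t+wv_t^-$. Then $u_t=z_t+wr\xi_t$ always lies in $[0,1]^q$.

*The occupation density.* Let $\varphi_t$ be the density of $z_t$. We show that, uniformly in $x\in[0,1]^q$ and $|x'-x|\le2w$,

$$\sum_{t=1}^{T'}\varphi_t(x')\le(1-\eta/2+o(1))\,n\,g(x). \tag{5.10}$$

If $[t-m,t+m]$ lies in one run, with cube $Q$, then $\varphi_t(x')=w^{-q}\,\mathbb P(x'-wv_t^-\in Q)$. The law of $v_t^-$ depends only on $t\bmod\ell$. So the sum of this expression over all $t\le T'$ is

$$\sum_{j=1}^\ell\mathbb E\sum_Qn_Qw^{-q}\,\mathbf 1(x'-wv_j^-\in Q)\le(1-\eta/2)\,n\sup_{|x''-x|\le4w}g(x'').$$

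Each run has at most $2m$ other times. At such a time, $(\lambda*y)_t$ is a convex combination of at most two anchors, one of which has weight at least $1/2$. Hence $\varphi_t\le(2/w)^q$, and $\varphi_t$ vanishes beyond distance $Cw$ from the cube of the run. At a given $x'$, there are $O(mnw^q/\ell)$ such times that contribute, and their total is $O(n/m)$. Since $g$ is uniformly continuous and bounded away from zero, (5.10) follows.

*The coupling.* We use the following result of Popov and Teixeira (2015, Proposition 4.3). Let $\Pi$ be a Poisson process on $[0,1]^q\times\mathbb R_+$ with intensity $g(x)\,dx\,dz$. Suppose that each $u_t$, $t\le T'$, has a conditional Lebesgue density $\pi_t$ given its predecessors. Then $(u_t)$ can be realized as the first coordinates of distinct points of $\Pi$ that lie on or below the graph of

$$\mathcal G(x)=\sum_{t=1}^{T'}Z_t\,\pi_t(x)/g(x),$$

where the $Z_t$ are i.i.d. standard exponential variables independent of $(u_t)$.

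Apply this conditionally on the anchors and on $\xi_t$, $t\le0$. Here $\pi_t(x)=(2wr)^{-q}\mathbf 1(|x-z_t|\le wr)$. Let $U_1,\dots,U_n$ be the first coordinates of the $n$ lowest points of $\Pi$; they are i.i.d. with density $g$. With probability tending to one, these $n$ points include all points of $\Pi$ of height at most $(1-\eta/4)n$. It remains to show that $\sup\mathcal G\le(1-\eta/4)n$ with probability tending to one.

*Concentration.* For $x\in[0,1]^q$ put

$$H_x=\sum_{t=1}^{T'}Z_t\,\mathbf 1\{|x-z_t|\le wr(1+1/n)\},\qquad\mu_x=n\,g(x)(2wr)^q.$$

By (5.10), $\mathbb EH_x\le(1-\eta/2+o(1))\mu_x$. Summands whose indices are congruent modulo $3\ell$ depend on disjoint sets of anchors, $\xi$'s and $Z$'s, so they are independent. Hölder's inequality over the residue classes gives, for $0<\theta<1$,

$$\mathbb E\exp\Big(\frac{\theta H_x}{3\ell}\Big)\le\exp\Big(\frac{\theta}{1-\theta}\cdot\frac{\mathbb EH_x}{3\ell}\Big).$$

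With $\theta=\eta/8$ we obtain $\mathbb P\{H_x>(1-\eta/3)\mu_x\}\le\exp(-c\mu_x/\ell)$, which is negligible.

Take a union bound over a grid of mesh at most $wr/n$ with $O(n^{q+1})$ points. If $x$ is the grid point nearest to $x'$, then $\mathcal G(x')\le(2wr)^{-q}H_x/g(x')$. Hence $\sup\mathcal G\le(1-\eta/3+o(1))n$ with probability tending to one. $\square$

**Completion of the proof.** In case (a), choose $s'\in(s,s(e))$, and in case (b), choose $s'\in(s,\alpha/q)$. Put $w=1/\lceil n^{s'/\alpha}\rceil$.

In case (a), let $E$ be the arc of measure $e$ centred at $\pi$, and use Lemma 5.1 with $\epsilon_0=w^{\alpha-1}$. Then

$$n(wr)^q\ge n^{\,1-(qs'/\alpha)\{1+(\alpha-1)|E_5|\}-o(1)}.$$

Since $s'<s(e)$, the exponent has a positive limit if $\delta$ is small enough. In case (b), use Lemma 5.2 with $0<\rho<1/q-s'/\alpha$, and put $e=|E|$.

In both cases Lemma 5.3 applies, and

$$\|\psi_2*v^\nu\|_\infty\le n^{o(1)}w^{\alpha-1}\qquad(1\le|\nu|\le k). \tag{5.11}$$

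We show that the list (5.9) has the required property.

For $|j|\le m$ we have $|u_{t+j}-u_t|\le Cmw$. Expand $f$ about $u_t$ to order $k$, and write the Taylor polynomial in the monomials $x^\mu$. Its coefficients are bounded uniformly over $\Lambda^\alpha(M)$. Since $\sum d_j=0$ and $\|d\|_1=n^{o(1)}$,

$$|(d*f(u))_t|\le C\sum_{1\le|\mu|\le k}|(d*u^\mu)_t|+n^{o(1)}w^\alpha. \tag{5.12}$$

By (5.9), $u^\mu$ is a sum of boundedly many sequences

$$w^{|\nu|}\,v^\nu\prod_{i=1}^j(\lambda*y^{(i)}),\qquad j+|\nu|\le k,$$

where each $y^{(i)}$ is a coordinate of $y$. In each of these, split $v^\nu$ into $\psi_2*v^\nu$ and $v^\nu-\psi_2*v^\nu$.

If $\nu\ne0$, the first part contributes at most $n^{o(1)}w^\alpha$ to (5.12), by (5.11). If $\nu=0$, its contribution is negligible, because $\hat\psi_2(0)$ is.

The second part contributes

$$w^{|\nu|}\sum_{l_0,\dots,l_j}H(l_0,\dots,l_j)\,v^\nu_{t-l_0}\prod_{i=1}^jy^{(i)}_{t-l_i},$$

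where $H$ is supported on $\{-2m,\dots,2m\}^{j+1}$ and has transform

$$\hat d(\theta_0+\dots+\theta_j)\,\{1-\hat\psi_2(\theta_0)\}\prod_{i=1}^j\hat\lambda(\theta_i).$$

All the factors are bounded, and at every point one of them is negligible:

- If $|\theta_i|\ge\delta/k$ for some $i\ge1$, then $\hat\lambda(\theta_i)$ is negligible.
- If $\theta_0\in E_2$, then $\theta_0$ may lie near the boundary of $E_2$; this case is treated next.
- If neither holds, then $\theta_0+\dots+\theta_j\notin E_1$, and the factor $\hat d$ is negligible.

For the middle case, suppose that $|\theta_i|<\delta/(2k)$ for all $i\ge1$, since otherwise some $\hat\lambda(\theta_i)$ is again negligible. If $\theta_0$ is within $3\delta/2$ of $E$, then it is at distance at least $\delta/2$ from the complement of $E_2$, so $1-\hat\psi_2(\theta_0)$ is negligible. If it is not, then $\theta_0+\dots+\theta_j\notin E_1$, and the factor $\hat d$ is negligible.

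By (5.6), $\|H\|_1$ is negligible, and so is the contribution of the second part. The right side of (5.12) is therefore at most

$$n^{o(1)}w^\alpha=n^{-s'+o(1)}\le n^{-s},$$

uniformly in $t$ and $f$. The existence of such a list is an event determined by the design alone, so its probability tends to one in the original model. $\square$
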